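\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Sharp Generalization Bounds for Data-Dependent Hypothesis Sets\\ via Stability and PAC-Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning procedures use a sample to build a set of candidate hypotheses and then reuse the sample to choose among them. Suppose that the set moves by at most $\beta$ when one of the $n$ examples is replaced, and that it has at most $K$ elements. The best existing guarantee from these two facts is of order $(\beta\ln K)^{1/3}+\sqrt{\ln K/n}$, in expectation. We determine the worst-case generalization gap at confidence $1-\delta$ up to absolute constants. Truncated at one, it is
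\[
\sqrt{\frac{\ln(K/\delta)}{n}}+\beta\ln\frac1\delta+\beta D\ln\Big(1+\frac KD\Big),
\qquad D=\ln\Big(e+\frac1{\beta\ln(2K)}\Big).
\]
In particular, an extra logarithm of the kind recently removed for a single stable algorithm is unavoidable for sets. For arbitrary stable sets, we prove a high-probability bound that depends only on $\beta$ and the local metric entropy of the observed set. The proofs adapt a two-level argument from meta-learning, in which stability controls adaptation from a fixed initialization and a PAC-Bayes prior pays for choosing the initialization.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Uniform convergence theory requires the hypothesis class to be fixed before the data arrive. In practice the class is often learned. One may estimate a subspace and fit a predictor in it, select a point on a training trajectory, or compare the models reached from many initializations. A guarantee for such a procedure must hold uniformly over a set $\cH_S$ that depends on the sample $S$.

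Foster et al.\ \cite{Foster19} introduced \emph{hypothesis set stability} for this purpose. It requires that replacing one example move $\cH_S$ by at most $\beta$ in Hausdorff distance. Two extreme cases are understood. If $\beta=0$ and the set has $K$ elements, the worst-case gap is of order $\sqrt{\ln(K/\delta)/n}$. If $K=1$, a long line of work \cite{Bousquet02,FV18,FV19,BKZ20,NN26,Dewasurendra26} has established the order $\sqrt{\ln(1/\delta)/n}+\beta\ln(1/\delta)$. The problem between these extremes has remained open: \emph{how well does a set generalize if it is both stable and small?} The best answer known to us follows from Tuci et al.\ \cite{Tuci25} and has the leading term $(\beta\ln K)^{1/3}$. Up to logarithms, this is $n^{-1/3}$ for $\beta=1/n$, and $n^{-1/6}$ for the value $\beta=1/\sqrt n$ that is typical of convex learning.

Our starting point is the approach of Farid and Majumdar \cite{Farid21} to meta-learning. They consider a learner $A(\theta,S)$ that is stable for each initialization $\theta$. Stability accounts for the dependence on $S$, while PAC-Bayes theory accounts for the choice of $\theta$ and charges nothing for the adaptation. A stable set also has two levels: the set adapts to the sample, and then a member is chosen. However, it comes without initializations. Its members can merge and split as the sample changes, so there is no small fixed index set on which to place a prior.

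We construct the missing priors in two ways. In the first, each hypothesis generates a sample biased in its own favor. Stability makes this feedback a contraction, and its fixed points carry a prior whose masses can be bounded using the observed set alone. In the second, we draw a Gaussian initialization in function space and adapt by moving to the nearest member of the set. The resulting improvement in distance is stable even when the nearest member is not.

\textbf{Contributions.} First, we prove a high-probability bound for every stable family in terms of the local entropy of the observed set (Theorem \ref{thm:main} and Corollary \ref{cor:empirical}). It has no mutual information term and needs no complexity assumption on the sets that other samples would produce. Second, we determine the worst-case gap for sets of size $K$, for all $n,\beta,K$ and all $\delta$ below an absolute constant (Theorem \ref{thm:sharp}). For polynomial $K$, both rates quoted above become $n^{-1/2}$ up to logarithms. Third, we show that entropy cannot be replaced by Rademacher complexity: under a Rademacher assumption alone, the exponent $1/3$ is optimal (Corollary \ref{cor:rad}).

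\section{Problem formulation}
\label{sec:formulation}

\textbf{Samples and losses.} Let $P$ be a distribution on $\Z$ and let $S=(z_1,\dots,z_n)\sim P^n$. We take $\Z$ countable to avoid questions of measurability; no bound depends on its size. A hypothesis is identified with its loss function $h:\Z\to[0,1]$. We write
\[
L(h)=\E_{z\sim P}h(z),\qquad \widehat L_S(h)=\frac1n\sum_{i=1}^nh(z_i),\qquad \Var(h)=\Var_{z\sim P}\,h(z).
\]
The supremum norm is $\|\cdot\|$, the norm of $L^2(P)$ is $\|\cdot\|_2$, and $d(S,S')$ is the Hamming distance between samples. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\textbf{Hypothesis sets.} A \emph{family} assigns a nonempty set $\cH_S$ of hypotheses to each $S\in\Z^n$.

\begin{definition}[Hypothesis Set Stability \cite{Foster19}]
A family is $\beta$-stable if, whenever $d(S,S')=1$, every $h\in\cH_S$ has a partner $h'\in\cH_{S'}$ with $\|h-h'\|\le\beta$.
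\end{definition}

By iteration, $h$ has a partner within $\beta\,d(S,S')$ in $\cH_{S'}$ for every $S'$. For singleton sets the definition is uniform stability.

\textbf{Objective.} We seek high-probability bounds on
\[
\gap(S)=\sup_{h\in\cH_S}|L(h)-\widehat L_S(h)|.
\]
Let $\Delta(n,\beta,K,\delta)$ be the infimum of all $\varepsilon$ such that $\PP(\gap(S)>\varepsilon)\le\delta$ for every $\Z$, every $P$, and every $\beta$-stable family with $|\cH_S|\le K$ for all $S$.

\section{Related work}
\label{sec:related}

\textbf{Stability of a single algorithm.} The exponential bound of Bousquet and Elisseeff \cite{Bousquet02} contains a term of order $\beta\sqrt n$. Feldman and Vondr\'ak \cite{FV18,FV19} and Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20} reduced it to $\beta\ln n\ln(1/\delta)$. Nguyen-Cung and Nguyen \cite{NN26} removed the factor $\ln n$, and Dewasurendra \cite{Dewasurendra26} proved a matching lower bound for bounded losses. The case $K=1$ of our results is due to these authors. We claim no novelty for that case, although our proofs include it.

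\textbf{Data-dependent hypothesis sets.} The complexity-based bounds of \cite{Foster19} involve sets that change with the Rademacher signs, or a union of sets over many subsamples. Their bounds with better dependence on $\beta$ instead involve diameter-type quantities, which can be of order one for two hypotheses. Another line of work uses the geometry of the observed set, such as the fractal dimension of a trajectory, together with a mutual information or divergence term \cite{Simsekli20,Dupuis23,Dupuis24}; see \cite{Leroux26} for a survey. Tuci et al.\ \cite{Tuci25} replace this term by stability. Their basic inequality bounds the expected gap by a constant times $j\beta$ plus the Rademacher complexity of $\cH_S$ on $j$ fresh points. Optimizing $j$ gives the cube root quoted above. Their framework, used again in \cite{Tuci26}, also allows stability on average over internal randomness, which we do not treat.

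\textbf{Combining stability and PAC-Bayes.} Besides \cite{Farid21}, the two frameworks are combined in \cite{London17}. Sample-dependent priors that are stable in divergence are studied in \cite{Dziugaite18,Awasthi20}. Hausdorff stability gives no such control, since neighboring sets may be disjoint. If $\cH_S$ consists of the outputs of $K$ fixed stable algorithms, then \cite{NN26} and a union bound give
\begin{equation}
\label{eq:labelled}
\gap(S)\le C\Big(\sqrt{\ln(2K/\delta)/n}+\beta\ln(2K/\delta)\Big).
\end{equation}
Theorem \ref{thm:sharp} shows that \eqref{eq:labelled} is false for general stable sets and identifies the correction.

Several of our tools are borrowed. Priors that depend on a double sample appear in \cite{Catoni07,Steinke20}. Contraction of the feedback between a hypothesis and a distribution that it induces is familiar from performative prediction \cite{Perdomo20}. Our lower bounds use the Poisson functional representation \cite{Li18}. The idea of rewarding a dominant coordinate appears in \cite{Dewasurendra26}.

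\section{Generalization bounds for stable hypothesis sets}
\label{sec:bounds}

We first state the standard results that we use. We then prove a bound for arbitrary stable sets and sharpen it for finite sets.

\subsection{Preliminaries: tools for the two levels}

\subsubsection{Concentration}

Let $X$ be an integrable function of $N$ independent variables, and let $X^{(i)}$ be its value after the $i$th variable is resampled. If changing one variable changes $X$ by at most $b$, McDiarmid's inequality gives $\PP(X-\E X\ge t)\le e^{-2t^2/(Nb^2)}$. For random increments we use the exponential Efron--Stein inequality: for $s>0$,
\begin{equation}
\label{eq:ES}
\E e^{s(X-\E X)}\le\E\exp\Big(2s^2\sum_{i=1}^N(X-X^{(i)})^2\Big).
\end{equation}
This is \cite[Theorem 2]{BLM03} with its parameter $\theta$ equal to $1/(2s)$, followed by Jensen's inequality. We also use Daniels' theorem \cite{Daniels45}: for independent uniform variables $V_1,\dots,V_n$ on $[0,1]$,
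\begin{equation}
\label{eq:daniels}
\PP\big(\#\{i:V_i\le x\}\le2nx\ \text{ for all }x\ge0\big)\ge\tfrac12 .
\end{equation}

\subsubsection{PAC-Bayes theory}

For a prior $\pi$, a posterior $Q$, and a $Q$-integrable function $f$, the change of measure inequality \cite{Catoni07} states that
\begin{equation}
\label{eq:DV}
\E_Qf\le\KL(Q\|\pi)+\ln\E_\pi e^f .
\end{equation}
We will apply it to an isonormal process $g$ on $L^2(P)$, that is, a centered Gaussian process $v\mapsto\langle g,v\rangle$ whose covariance is the inner product. By the Cameron--Martin formula, the law of $g+v$ has divergence $\|v\|_2^2/2$ from the law of $g$.

\subsection{A bound in terms of the observed set}

Let $r_j=2^{-j}$.

\begin{definition}[Local Entropy]
For $h\in\cH$, let $b_j(h,\cH)$ be the largest size of a subset of $\{h'\in\cH:\|h'-h\|\le3r_j\}$ whose pairwise distances exceed $r_j/4$. Set
\[
\Gamma_J(h,\cH)=\sum_{j=1}^J\ln b_j(h,\cH).
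\]
\end{definition}

We will later apply the next theorem to differences of losses, so we state it for real-valued functions. Losses in $[0,1]$ satisfy its assumption with $B=1$.

\begin{assumption}[Bounded Functions]
\label{ass:bounded}
All $h,h'\in\bigcup_S\cH_S$ satisfy $\|h-h'\|\le1$ and $\sup h-\inf h\le B$.
\end{assumption}

\begin{theorem}[Generalization Guarantee for Stable Sets]
\label{thm:main}
Let a $\beta$-stable family satisfy Assumption \ref{ass:bounded}. Fix an integer $J\ge1$, $\delta\in(0,1)$, and $0<\lambda\le\min\{1/(4B),1/(300\beta n)\}$. With probability at least $1-\delta$, every $h\in\cH_S$ satisfies
\begin{equation}
\label{eq:main}
|L(h)-\widehat L_S(h)|\le\lambda\Var(h)+\frac{\Gamma_J(h,\cH_S)+\ln(4/\delta)}{\lambda n}+13\,r_J .
\end{equation}
\end{theorem}

\begin{proof}
Fix a sign $s\in\{-1,1\}$ and define the probability density $w_h=e^{-s\lambda h}/\E_Pe^{-s\lambda h}$. We will show that every selection $S\mapsto h_S\in\cH_S$, however unstable, satisfies
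\begin{equation}
\label{eq:moment}
\E\Big[e^{-\Gamma_J(h_S,\cH_S)}\prod_{i=1}^nw_{h_S}(z_i)\Big]\le2e^{13\lambda nr_J}.
\end{equation}

\noindent\textbf{Step 1: samples generated by hypotheses.}
We have $\inf w_h\le1$ and $\sup w_h\le e^{1/4}\inf w_h$. Also $\|\ln w_h-\ln w_{h'}\|\le2\lambda\|h-h'\|$. Therefore
\[
\sup w_h-\inf w_h\le e^{1/4}-1<\tfrac13,\qquad
\|w_h-w_{h'}\|\le2e^{1/4}\lambda\|h-h'\|\le3\lambda\|h-h'\|.
\]
Fix a double sample $(z_i^+,z_i^-)_{i\le n}$. For $\sigma\in\{+,-\}^n$ put $S_\sigma=(z_i^{\sigma_i})_{i\le n}$, $h_\sigma=h_{S_\sigma}$, and $\Gamma_\sigma=\Gamma_J(h_\sigma,\cH_{S_\sigma})$. Define
\[
p_i(h)=\tfrac12\big(1+w_h(z_i^+)-w_h(z_i^-)\big)\in[\tfrac13,\tfrac23],
\]
so that $|p_i(h)-p_i(h')|\le3\lambda\|h-h'\|$. Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Let $\Phi(h)_i=+$ if $U_i\le p_i(h)$, and $\Phi(h)_i=-$ otherwise. Then
\begin{equation}
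\label{eq:fixed}
\PP_U\big(\Phi(h_\sigma)=\sigma\big)=2^{-n}\prod_{i=1}^n\big(1+w_{h_\sigma}(z_i^{\sigma_i})-w_{h_\sigma}(z_i^{-\sigma_i})\big).
\end{equation}
Let $I_\sigma(r)=\{i:|U_i-p_i(h_\sigma)|\le3\lambda r\}$. Call $\sigma$ \emph{attracting} if $\Phi(h_\sigma)=\sigma$ and $|I_\sigma(r)|\le18\lambda nr$ for all $r\ge0$.

For fixed $\sigma$, the function $h_\sigma$ does not depend on $U$. Conditionally on $\Phi(h_\sigma)=\sigma$, we can therefore write $|U_i-p_i(h_\sigma)|=a_iV_i$, where the $V_i$ are independent and uniform on $[0,1]$, and $a_i\in\{p_i(h_\sigma),1-p_i(h_\sigma)\}$. Since $a_i\ge1/3$, we have $I_\sigma(r)\subseteq\{i:V_i\le9\lambda r\}$. By \eqref{eq:daniels},
\begin{equation}
\label{eq:half}
\PP_U\big(\Phi(h_\sigma)=\sigma\big)\le2\,\PP_U(\sigma\text{ is attracting}).
\end{equation}

\noindent\textbf{Step 2: stability gives a contraction.}
Fix $U$ and let $F$ be the set of attracting sign vectors. Let $\sigma,\tau\in F$. If $\sigma_i\ne\tau_i$, then $U_i$ lies between $p_i(h_\sigma)$ and $p_i(h_\tau)$. Hence
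\begin{equation}
\label{eq:differ}
\{i:\sigma_i\ne\tau_i\}\subseteq I_\sigma(\|h_\sigma-h_\tau\|).
\end{equation}
Thus $d(S_\sigma,S_\tau)\le18\lambda n\|h_\sigma-h_\tau\|$. Since $18\lambda n\beta\le1/16$, stability gives
\begin{equation}
\label{eq:contract}
\|h_\tau-h'\|\le\tfrac1{16}\|h_\tau-h_\sigma\|\quad\text{for some }h'\in\cH_{S_\sigma}.
\end{equation}

\noindent\textbf{Step 3: a prior on the fixed points.}
Suppose $F$ is nonempty, and give it the pseudometric $\|h_\sigma-h_\tau\|$. We build nested partitions whose cells at level $j$ have diameter at most $r_j$. The only cell at level $0$ is $F$. Given a cell $E$ at level $j-1$, choose a maximal set of centers in $E$ with pairwise distances exceeding $r_j/2$. Assign each point of $E$ to a center within distance $r_j/2$. This defines the children of $E$.

Take any $\sigma\in E$. All centers lie within $2r_j$ of $h_\sigma$, so by \eqref{eq:contract} each is within $r_j/8$ of a member of $\cH_{S_\sigma}$. These members lie within $3r_j$ of $h_\sigma$, and their pairwise distances exceed $r_j/4$. Consequently $E$ has at most $b_j(h_\sigma,\cH_{S_\sigma})$ children.

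By \eqref{eq:differ}, all members of the level-$J$ cell containing $\sigma$ agree with $\sigma$ outside $I_\sigma(r_J)$. That cell therefore has at most $2^{18\lambda nr_J}\le e^{13\lambda nr_J}$ elements. Define a prior on $F$ by passing to a uniformly random child $J$ times and then choosing a uniformly random element. It gives $\sigma$ mass at least $e^{-\Gamma_\sigma-13\lambda nr_J}$. The masses sum to one, so
\begin{equation}
\label{eq:kraft}
\sum_{\sigma\in F}e^{-\Gamma_\sigma}\le e^{13\lambda nr_J}.
\end{equation}
This also holds if $F$ is empty.

\noindent\textbf{Step 4: averaging.}
Take the expectation of \eqref{eq:kraft} over $U$ and use \eqref{eq:fixed} and \eqref{eq:half}:
\[
2^{-n}\sum_\sigma e^{-\Gamma_\sigma}\prod_{i=1}^n\big(1+w_{h_\sigma}(z_i^{\sigma_i})-w_{h_\sigma}(z_i^{-\sigma_i})\big)\le2e^{13\lambda nr_J}.
\]
Now draw the double sample from $P^{2n}$. Given $S_\sigma$, the points $z_i^{-\sigma_i}$ are independent with law $P$, and $\E_Pw_{h_\sigma}=1$. Each of the $2^n$ summands thus has expectation equal to the left side of \eqref{eq:moment}. This proves \eqref{eq:moment}.

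The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\ln\prod_{i=1}^nw_h(z_i)\ge s\lambda n\big(L(h)-\widehat L_S(h)\big)-n\lambda^2\Var(h).
\]
Choose $h_S$ so that $s(L(h_S)-\widehat L_S(h_S))$ exceeds the right side of \eqref{eq:main} whenever this is possible. On that event, the variable in \eqref{eq:moment} exceeds $(4/\delta)e^{13\lambda nr_J}$. By Markov's inequality the event has probability at most $\delta/2$. A union bound over $s$ finishes the proof.
\end{proof}

\begin{corollary}[Empirical Bound]
\label{cor:empirical}
Consider a $\beta$-stable family of losses in $[0,1]$, and fix $J\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\cH_S$ satisfies
\[
|L(h)-\widehat L_S(h)|\le C\Big(\sqrt{\Lambda/n}+\beta\Lambda+2^{-J}\Big),
\qquad \Lambda=\Gamma_J(h,\cH_S)+\ln(2/\delta).
\]
\end{corollary}

\begin{proof}
For each integer $k\ge1$, put $\delta_k=2^{-k}\delta$ and $\Lambda_k=k+\ln(4/\delta_k)$. Apply Theorem \ref{thm:main} with failure probability $\delta_k$ and $\lambda=\min\{1/4,1/(300\beta n),\sqrt{\Lambda_k/n}\}$, and take a union bound. If $k-1\le\Gamma_J(h,\cH_S)<k$, then $\Lambda_k\le C\Lambda$ and
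\[
|L(h)-\widehat L_S(h)|\le\tfrac54\sqrt{\Lambda_k/n}+4\Lambda_k/n+300\beta\Lambda_k+13r_J.
\]
The second term is absorbed into the first when $\Lambda_k\le n$. Otherwise the claim follows because the left side is at most one.
\end{proof}

\subsection{The sharp bound for finite sets}

For $\beta>0$ and $K\ge1$, define
\[
D=\ln\Big(e+\frac1{\beta\ln(2K)}\Big),\qquad \Psi=D\ln\Big(1+\frac KD\Big).
\]
The function $x\mapsto x\ln(1+K/x)$ is increasing and concave, and $\ln(1+K)\le\Psi\le K$. Moreover, $\Psi$ is of order $K$ when $K\le D$ and of order $D\ln K$ when $K\ge D^2$.

\begin{theorem}[Worst-Case Gap of Stable Sets]
\label{thm:sharp}
There are absolute constants $c,C,\delta_0>0$ such that, for all $n,K\ge1$, $\beta>0$, and $0<\delta\le\delta_0$,
\[
c\min\{1,\Xi\}\le\Delta(n,\beta,K,\delta)\le C\min\{1,\Xi\},
\qquad
\Xi=\sqrt{\frac{\ln(K/\delta)}n}+\beta\ln\frac1\delta+\beta\Psi .
\]
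\end{theorem}

For example, take $\beta=n^{-1/2}$, $K=n$, and $\delta=\delta_0$. The worst-case gap is of order $\ln^2n/\sqrt n$, whereas \eqref{eq:labelled} is of order $\ln n/\sqrt n$.

We prove the upper bound here. The lower bound is proved in Section \ref{sec:lower} and the appendix. The first lemma explains the form of $\Psi$.

\begin{lemma}[Entropy of a Finite Set]
\label{lem:finite}
If $|\cH|\le K$ and $h\in\cH$, then $\Gamma_J(h,\cH)\le J\ln(1+5(K-1)/J)$.
\end{lemma}

\begin{proof}
At most one point of a set counted by $b_j$ lies within $r_j/8$ of $h$. Thus $b_j-1$ is at most the number of $h'\in\cH$ with $r_j/8<\|h'-h\|\le3r_j$. Each $h'\ne h$ satisfies this for at most five values of $j$. Hence $\sum_j(b_j-1)\le5(K-1)$, and the claim follows from concavity of the logarithm.
\end{proof}

Inserting this estimate into Corollary \ref{cor:empirical} would also place $\Psi$ under the square root. To avoid that loss, we show that a stable set stays close to a fixed set in $L^2(P)$. The proof follows the division of work in \cite{Farid21}: stability for a fixed initialization, then PAC-Bayes over Gaussian initializations.

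\begin{lemma}[Concentration of Stable Sets]
\label{lem:concentration}
Let $(\cG_S)$ be a $\beta$-stable family of bounded real functions with $|\cG_S|\le K$. There is a fixed sample $S_0$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{h\in\cG_S}\ \min_{v\in\cG_{S_0}}\|h-v\|_2^2\le C\beta^2n\ln(2K/\delta).
\]
\end{lemma}

\begin{proof}
In this proof, $\dist$ refers to $\|\cdot\|_2$. Rescale the functions so that $n\beta^2=1/10240$. Let $S,S',S''$ be independent samples and put $\rho=\max_{h\in\cG_S}\dist(h,\cG_{S'})$. It suffices to prove that $\E\rho^2\le C\ln(2K)$. Indeed, the same bound then holds conditionally on $S'=S_0$ for some $S_0$. Changing one example of $S$ changes $\rho$ by at most $\beta$, so McDiarmid's inequality gives the lemma.

\medskip\noindent\textbf{Step 1: a fixed initialization.}
An initialization is a pair $\theta=(v,g)$, where $v$ is a bounded function and $g$ is an isonormal process. Define
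\[
G_\theta(S)=\max_{h\in\cG_S\cup\{v\}}\Big[\langle g,h-v\rangle-\tfrac12\|h-v\|_2^2\Big]\ge0 .
\]
In finite dimension, this is half the reduction in squared distance to $v+g$ obtained by moving from $v$ to the nearest available function.

Let $d(S,\widetilde S)=1$. For each member of either set $\cG_S,\cG_{\widetilde S}$, fix a partner in the other. Consider the vectors $h-v$ and $h-h'$, where $h$ ranges over both sets and $h'$ is its partner. There are at most $4K$ of them, and they do not depend on $g$. Let $M$ be the maximum of $|\langle g,u\rangle|/\|u\|_2$ over the nonzero vectors $u$ in this list, with $M=0$ if there are none. Then $\E_ge^{M^2/4}\le4\sqrt2K$.

Suppose $G_\theta(S)>G_\theta(\widetilde S)$. The maximizer $h$ for $S$ has positive value, so $h\in\cG_S$ and $\|h-v\|_2\le2M$. Comparing $h$ with its partner gives
\[
G_\theta(S)-G_\theta(\widetilde S)\le\beta M+\beta\|h-v\|_2+\beta^2/2\le\beta(3M+1).
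\]
By symmetry, $(G_\theta(S)-G_\theta(\widetilde S))^2\le10\beta^2(M^2+1)$ in all cases.

For fixed $\theta$, the variable $X_\theta=G_\theta(S)-G_\theta(S'')$ is a centered function of $2n$ independent examples. Let $M_i$ be the maximum associated with resampling the $i$th of them. Apply \eqref{eq:ES} with $s=8$, integrate over $g$, and use convexity of the exponential. Since $2560\,n\beta^2=1/4$, for every fixed $v$ we obtain
\begin{equation}
\label{eq:base}
\E e^{8X_\theta}\le\E\exp\Big(\frac1{2n}\sum_{i=1}^{2n}\frac{M_i^2+1}4\Big)\le4\sqrt2\,e^{1/4}K\le8K .
\end{equation}

\noindent\textbf{Step 2: choosing the initialization.}
The prior $\pi$ draws $v$ uniformly from $\cG_{S'}$ and draws $g$ independently. It does not depend on $(S,S'')$. Let $h\in\cG_S$ attain $\rho$, and let $v\in\cG_{S'}$ satisfy $\|h-v\|_2=\rho$. The posterior $Q$ uses this $v$ and sets $g=g_0+(h-v)$, with $g_0$ isonormal. Then $\KL(Q\|\pi)\le\ln K+\rho^2/2$. By \eqref{eq:DV}, \eqref{eq:base}, and Jensen's inequality,
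\begin{equation}
\label{eq:meta}
8\,\E\,\E_QX_\theta\le\tfrac12\E\rho^2+\ln(8K^2).
\end{equation}

\noindent\textbf{Step 3: the gain under the posterior.}
Put $Y=\langle g_0,h-v\rangle+\rho^2/2$. Under $Q$, every function $f$ satisfies
\[
\langle g,f-v\rangle-\tfrac12\|f-v\|_2^2=Y+\langle g_0,f-h\rangle-\tfrac12\|f-h\|_2^2 .
\]
Taking $f=h$ shows that $G_\theta(S)\ge Y$. Next let
\[
W=\max_{u\in\cG_S}\big|\dist(u,\cG_{S'})-\dist(u,\cG_{S''})\big|.
\]
Given $S$, each of these at most $K$ differences is centered and changes by at most $\beta$ when one example is replaced. McDiarmid's inequality and a union bound give $\E W^2\le C\ln(2K)$.

Every $f\in\cG_{S''}\cup\{v\}$ satisfies $\|f-h\|_2\ge\rho-W$, and hence $\|f-h\|_2^2\ge\rho^2/2-W^2$. Let $M_0$ be the maximum of $|\langle g_0,f-h\rangle|/\|f-h\|_2$ over these $f$, with $0/0=0$. Then $\E M_0^2\le C\ln(2K)$. Using $M_0x-x^2/2\le M_0^2-x^2/4$, we obtain
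\[
G_\theta(S'')\le Y+M_0^2-\rho^2/8+W^2/4 .
\]
Thus $8X_\theta\ge\rho^2-2W^2-8M_0^2$. Substituting in \eqref{eq:meta}, and noting that $\rho\le\beta n$ is bounded, gives $\frac12\E\rho^2\le C\ln(2K)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sharp}]
Let $\Lambda=\ln(2K/\delta)$.

\medskip\noindent\textbf{Step 1: reducing the range.}
Fix any sample $S_*$. For $u\in\cH_{S_*}$, let $\cG_S^u$ consist of the functions $h-u$, $h\in\cH_S$, clipped pointwise to $[-\beta n,\beta n]$. Clipping is $1$-Lipschitz. Each family $\cG^u$ is therefore $\beta$-stable, has at most $K$ functions per set, and has all mutual distances at most one. Every $h\in\cH_S$ lies within $\beta n$ of some $u\in\cH_{S_*}$, and for that $u$ we have $h-u\in\cG_S^u$.

\medskip\noindent\textbf{Step 2: reducing the variance.}
Apply Lemma \ref{lem:concentration} to each $\cG^u$ with failure probability $\delta/(3K)$, and let $\mathcal V^u$ be the resulting fixed set. With probability at least $1-\delta/3$, every $h\in\cH_S$ has a decomposition
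\[
h=u+v+f,\qquad u\in\cH_{S_*},\quad v\in\mathcal V^u,\quad f\in\cG_S^u-v,\quad \Var(f)\le C\beta^2n\Lambda .
\]
There are at most $K^2$ functions $u+v$. They are fixed and take values in $[-1,2]$. By Hoeffding's inequality, with probability at least $1-\delta/3$ they all satisfy $|L-\widehat L_S|\le C\sqrt{\Lambda/n}$.

\medskip\noindent\textbf{Step 3: bounding the remainder.}
Each family $\cG^u-v$ satisfies Assumption \ref{ass:bounded} with $B=4\beta n$. Apply Theorem \ref{thm:main} to it with $\lambda=1/(300\beta n)$, $J=\lceil D/\ln2\rceil$, and failure probability $\delta/(3K^2)$. We have $r_J\le\beta\ln(2K)$ and $D\le J\le3D$, so Lemma \ref{lem:finite} gives $\Gamma_J\le15\Psi$. The remainders from Step 2 therefore satisfy
\[
|L(f)-\widehat L_S(f)|\le C\beta(\Lambda+\Psi).
\]
Adding the two contributions and using $\ln(2K)\le2\Psi$ gives $\gap(S)\le C\Xi$ with probability at least $1-\delta$. The bound $\gap(S)\le1$ always holds.
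\end{proof}

\section{Examples}
\label{sec:examples}

The first example applies Corollary \ref{cor:empirical} to infinite sets. The other two show which features of the bounds are necessary.

\subsection{Example: sets of small intrinsic dimension}

Suppose the observed set has doubling dimension $k$, meaning that each of its balls is covered by $2^k$ balls of half the radius. Then $b_j\le2^{5k}$. For $n\ge2$ and $J=\lceil\log_2n\rceil$, Corollary \ref{cor:empirical} gives
\[
\gap(S)\le C\sqrt{\frac{k\ln n+\ln(2/\delta)}n}+C\beta\big(k\ln n+\ln(2/\delta)\big).
\]
The value of $k$ may depend on $S$. For instance, let $\cH_S$ contain the losses of $A(\theta,S)$ for all initializations $\theta$ of a uniformly stable learner. Then $\theta$ may be tuned on $S$ itself. The cost depends on the dimension of the adapted hypotheses, however large the space of initializations is.

Covering numbers can also be used, since $b_j$ is at most the covering number of $\cH_S$ at radius $r_j/8$. Let $\Pi_S$ be a rank-$k$ orthogonal projector that changes by at most $\beta$ in operator norm when one example is replaced. Consider the losses $\ell(\langle\Pi_Sv,x\rangle,y)$, where $v$ and $x$ lie in the Euclidean unit ball and $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$. This family is $\beta$-stable, and its covering numbers are at most $(3/r)^k$ for $r\le1$. The displayed bound holds with $k\ln^2n$ in place of $k\ln n$. No stable choice of basis for the subspace is needed.

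\subsection{Example: a family that attains the bound}
\label{sec:lower}

The construction uses coordinates that compete for the largest empirical mean. A \emph{race} with parameter $\gamma\in(0,1/2]$ is defined as follows. Each example $z$ has independent uniform signs $z(1),z(2),\dots$ as coordinates. Independently, let $T_1<T_2<\cdots$ be a Poisson process of rate one. The \emph{score} and the \emph{lag} of coordinate $k$ are
\[
u_k(S)=\frac14\sum_{i=1}^nz_i(k)-\frac{\ln T_k}{4\gamma},\qquad q_k(S)=\max_ju_j(S)-u_k(S).
\]
The \emph{leader} is the first coordinate with zero lag. Replacing one example changes each score by at most $1/2$ and each lag by at most one. The following lemma is proved in Appendix \ref{ap:race}.

\begin{lemma}[Poisson Race]
\label{lem:race}
The following hold over the joint randomness of $S$ and $(T_k)$.
\begin{enumerate}
\item[(a)] The $n$ signs of the leader are independent with mean $\tanh\gamma\ge\gamma/2$. They are independent of the sorted list of lags.
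\item[(b)] For $t\ge0$, the expected number of coordinates with lag at most $t$ is $e^{4\gamma t}$. The leader is the only such coordinate with probability $e^{-4\gamma t}$.
\item[(c)] Any fixed linear combination of the leaders' signs in finitely many independent races is at least its mean with probability at least $1/12$.
\end{enumerate}
\end{lemma}

We run $m$ races at different scales and let each contribute equally to the gap. As a hypothesis falls behind, its components are switched off one at a time, starting with the smallest. This keeps the stability parameter independent of $m$ and makes most hypotheses coincide.

\begin{proposition}[Multiscale Family]
\label{prop:lower}
Let $n,m,K\ge1$ be integers and let $a,\beta>0$ satisfy $\beta a2^m\le1$ and $2me^{16a}\le K-1$. There are a distribution on a finite set and a $\beta$-stable family with $|\cH_S|\le K$ for all $S$ such that
\[
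\PP\big(\gap(S)\ge\beta am/8\big)\ge1/24 .
\]
\end{proposition}

\begin{proof}
For $l=1,\dots,m$, run independent races with parameters $\gamma_l=2^{-l}$, coordinates $z(l,k)$, and lags $q_{l,k}$. Put $t_0=0$ and $t_l=a2^l$.

\medskip\noindent\textbf{Step 1: fixing the Poisson processes.}
Define
\[
N_l(S)=\prod_{j=l}^m\#\{k:q_{j,k}(S)\le2t_l\},\qquad
\mathcal A=\Big\{S:\sum_{l=1}^mN_l(S)\le K-1\Big\}.
\]
By Lemma \ref{lem:race}(b), $\E N_l=\exp(\sum_{j=l}^m8a2^{l-j})\le e^{16a}$. Markov's inequality gives $\PP(S\in\mathcal A)\ge1/2$. Let $\bar z_l$ be the empirical mean of the leader of race $l$, and put
\[
X=\frac\beta2\sum_{l=1}^m(t_l-t_{l-1})\bar z_l .
\]
Since $t_l-t_{l-1}\ge a2^{l-1}$, we have $\E X\ge\beta am/8$. Membership in $\mathcal A$ depends only on the sorted lags. By parts (a) and (c) of the lemma, the event $\{S\in\mathcal A,\ X\ge\beta am/8\}$ has probability at least $1/24$. Fix realizations of the Poisson processes, with arrival times tending to infinity, for which this remains true. In particular, $\mathcal A$ is nonempty.

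\medskip\noindent\textbf{Step 2: the family.}
For $w\in\mathbb N^m$, let
\[
\tau_w(S)=\max\Big\{d(S,\mathcal A),\ \max_{l\le m}\min\{q_{l,w_l}(S),t_l\}\Big\}.
\]
Let $\alpha_l(\tau)$ be the length of $[t_{l-1},t_l]\cap[\tau,\infty)$, and define
\[
h_{w,S}(z)=\frac12-\frac\beta2\sum_{l=1}^m\alpha_l(\tau_w(S))\,z(l,w_l),\qquad
\cH_S=\{h_{w,S}:w\in\mathbb N^m\}.
\]
These functions take values in $[0,1]$ because $\beta t_m\le1$, and they have mean $1/2$. The function $\tau_w$ is $1$-Lipschitz in Hamming distance, and $\sum_l|\alpha_l(\tau)-\alpha_l(\tau')|\le|\tau-\tau'|$. The family is therefore $\beta$-stable. If $S\in\mathcal A$ and $w$ lists the leaders, then $\tau_w(S)=0$ and $L(h_{w,S})-\widehat L_S(h_{w,S})=X$. This proves the claimed probability.

All but finitely many coordinates have lag greater than $2t_m$ for every $S$. Such coordinates never lead, are never counted in $N_l$, and always receive coefficient zero. Deleting them from the examples makes $\Z$ finite.

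\medskip\noindent\textbf{Step 3: counting distinct hypotheses.}
Fix any $S$ and a nearest sample $S^\circ\in\mathcal A$. If $\tau_w(S)\ge t_m$, then $h_{w,S}$ is the constant $1/2$. Otherwise $t_{l-1}\le\tau_w(S)<t_l$ for some $l$. In that case $d(S,S^\circ)<t_l$, and $q_{j,w_j}(S)<t_l$ for all $j\ge l$. The races $j<l$ have coefficient zero, and
\[
\tau_w(S)=\max\Big\{t_{l-1},\ d(S,\mathcal A),\ \max_{j\ge l}q_{j,w_j}(S)\Big\}.
\]
Hence $h_{w,S}$ is determined by $l$ and $(w_l,\dots,w_m)$. Since lags are $1$-Lipschitz, $q_{j,w_j}(S^\circ)\le2t_l$ for all $j\ge l$. There are at most $N_l(S^\circ)$ such tuples. Thus $|\cH_S|\le1+\sum_lN_l(S^\circ)\le K$.
\end{proof}

Appendix \ref{ap:lower} chooses $a$ and $m$ so that $am\ge c\Psi$, and supplies the other two terms of the lower bound in Theorem \ref{thm:sharp}.

\subsection{Example: small Rademacher complexity is not enough}

For a fixed class, Rademacher complexity controls the gap. One might hope that a stable set costs only an additional $\beta$, up to logarithms. A single race refutes this.

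\begin{corollary}
\label{cor:rad}
For every $n\ge1$ and $0<\beta\le1/8$, there are a distribution and a $\beta$-stable family with $\PP(\gap(S)\ge\beta^{1/3}/8)\ge1/24$ such that, for every $S$, every $j\ge1$, and all $y_1,\dots,y_j\in\Z$,
\[
\E_\epsilon\sup_{h\in\cH_S}\frac1j\sum_{i=1}^j\epsilon_ih(y_i)\le\frac6{\sqrt j}.
\]
Here the $\epsilon_i$ are independent uniform signs.
\end{corollary}

\begin{proof}
Use the construction of Proposition \ref{prop:lower} with $m=1$, $a=\beta^{-2/3}\ge4$, and $K=1+\lceil2e^{16a}\rceil\le e^{17a}$. All its hypotheses satisfy $\|h-1/2\|\le\beta a$. The maximal inequality for $K$ sub-Gaussian variables bounds the Rademacher average by $\beta a\sqrt{2\ln K/j}\le\sqrt{34/j}$.
\end{proof}

Thus the exponent $1/3$ in \cite{Tuci25} cannot be improved using the Rademacher complexity of the individual sets alone, even when $\beta=1/n$.

\section{Conclusion and discussion}

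We determined the worst-case generalization gap of stable hypothesis sets of a given size, and gave a high-probability bound for general stable sets in terms of their observed geometry. The proofs use stability to control how the set responds to the sample, and a constructed prior to pay for selection within the set. The cost of selection accumulates over scales, and the lower bound shows that this accumulation is necessary.

Three limitations remain. The constants are not optimized and are too large for useful numerical certificates at small sample sizes. For infinite classes with polynomial entropy growth, the square-root term in Corollary \ref{cor:empirical} is weaker than the chaining bound for a fixed class, and we do not claim optimality there. Finally, a randomized procedure is covered if it is stable for each value of its random seed. We leave open the sharp rate under stability on average over the seed, as considered in \cite{Tuci25}.

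\begin{thebibliography}{99}
\bibitem{Awasthi20} P. Awasthi, S. Kale, S. Karp, and M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. \emph{NeurIPS}, 2020.
\bibitem{BLM03} S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. \emph{Annals of Probability}, 31(3):1583--1614, 2003.
\bibitem{Bousquet02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{BKZ20} O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{Catoni07} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem{Daniels45} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proceedings of the Royal Society A}, 183:405--435, 1945.
\bibitem{Dewasurendra26} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
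\bibitem{Dupuis23} B. Dupuis, G. Deligiannidis, and U. \c{S}im\c{s}ekli. Generalization bounds using data-dependent fractal dimensions. \emph{ICML}, 2023.
\bibitem{Dupuis24} B. Dupuis, P. Viallard, G. Deligiannidis, and U. \c{S}im\c{s}ekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. \emph{JMLR}, 25, 2024.
\bibitem{Dziugaite18} G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. \emph{NeurIPS}, 2018.
\bibitem{Farid21} A. Farid and A. Majumdar. Generalization bounds for meta-learning via PAC-Bayes and uniform stability. \emph{NeurIPS}, 2021.
\bibitem{FV18} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem{FV19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
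\bibitem{Foster19} D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. \emph{NeurIPS}, 2019.
\bibitem{Leroux26} H. Leroux, J. Marcus, and J. Roger. A survey on data-dependent worst-case generalization bounds. arXiv:2605.13913, 2026.
\bibitem{Li18} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.
\bibitem{London17} B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. \emph{NeurIPS}, 2017.
\bibitem{NN26} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{Perdomo20} J. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt. Performative prediction. \emph{ICML}, 2020.
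\bibitem{Simsekli20} U. \c{S}im\c{s}ekli, O. Sener, G. Deligiannidis, and M. A. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. \emph{NeurIPS}, 2020.
\bibitem{Steinke20} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem{Tuci25} M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, and U. \c{S}im\c{s}ekli. Mutual information free topological generalization bounds via stability. arXiv preprint, 2025.
\bibitem{Tuci26} M. Tuci, C. Korkmaz, U. \c{S}im\c{s}ekli, and T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:race}}
\label{ap:race}

Let $x_k=(z_1(k),\dots,z_n(k))$. The pairs $(T_k,x_k)$ form a Poisson process of rate one with uniform marks in $\{-1,1\}^n$. Put
\[
\omega(x)=\frac{\exp(\gamma\sum_ix(i))}{(\cosh\gamma)^n},\qquad
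\widetilde T_k=\frac{T_k}{\omega(x_k)}=(\cosh\gamma)^ne^{-4\gamma u_k}.
\]
After this rescaling, the points with mark $x$ arrive at rate $2^{-n}\omega(x)$. These rates sum to one and form the product law of signs with mean $\tanh\gamma$. The sorted times $\widetilde T_k$ therefore form a Poisson process of rate one, and their marks are independent draws from this product law, independent of the times. The leader has the first time $\widetilde T_{(1)}$, and $q_k=(4\gamma)^{-1}\ln(\widetilde T_k/\widetilde T_{(1)})$. This proves (a).

Given $\widetilde T_{(1)}$, the number of other coordinates with lag at most $t$ is Poisson with mean $\widetilde T_{(1)}(e^{4\gamma t}-1)$. Integrating over the standard exponential variable $\widetilde T_{(1)}$ proves both claims in (b).

For (c), a sign with mean $\mu\in[0,1/2]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. A centered linear combination $Y$ of independent such signs therefore satisfies $\E Y^4\le3(\E Y^2)^2$. The case $Y=0$ is trivial. Otherwise, H\"older's inequality and the Cauchy--Schwarz inequality give
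\[
\frac{\E Y^2}3\le\frac{(\E Y^2)^3}{\E Y^4}\le(\E|Y|)^2=4(\E Y_+)^2\le4\,\E Y^2\;\PP(Y>0).
\]
Hence $\PP(Y>0)\ge1/12$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:sharp}}
\label{ap:lower}

It suffices to prove $\Delta\ge c\min\{1,x\}$ for each of the three terms $x$ of $\Xi$. Throughout, $\delta_0<1/144$ is a sufficiently small absolute constant.

\medskip\noindent\textbf{The sampling term.}
Let $z$ be uniform on $\{-1,1\}^K$ and use the fixed class $h_k(z)=(1-z(k))/2$, $k\le K$. The standard lower bound on binomial tails provides an absolute $C_0\ge1$ such that the average of $n$ uniform signs is at least $t\in[0,1]$ with probability $p\ge C_0^{-1}e^{-C_0nt^2}$. Take $t=\min\{1,\sqrt{\ln(K/\delta)/(2C_0n)}\}$. Then $Kp\ge\sqrt\delta/C_0$, and
\[
\PP(\gap(S)\ge t/2)\ge1-(1-p)^K\ge\tfrac12\min\{1,Kp\}>\delta
\]
provided $\delta_0<1/(4C_0^2)$.

\medskip\noindent\textbf{The confidence term.}
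The necessity of this term is due to \cite{Dewasurendra26}; we include a short proof. Run one race with $\gamma=\min\{1/2,\beta\ln(1/\delta)/8\}$. Let $k(S)$ be the leader, and let $\mu(S)$ be the difference between the two largest scores. Use the single hypothesis
\[
h_S(z)=\tfrac12-\tfrac12\min\{1,\beta\mu(S)\}\,z(k(S)).
\]
Let $d(S,S')=1$. If the leaders agree, then $|\mu(S)-\mu(S')|\le1$. If the leaders are $k\ne k'$, then
\[
\mu(S)+\mu(S')\le u_k(S)-u_{k'}(S)+u_{k'}(S')-u_k(S')\le1 .
\]
In both cases $\|h_S-h_{S'}\|\le\beta$. By Lemma \ref{lem:race}, with probability at least $e^{-4\gamma/\beta}/12\ge\sqrt\delta/12>\delta$, we have $\mu(S)>1/\beta$ and the leader has empirical mean at least $\gamma/2$. On this event $\gap(S)\ge\gamma/4$. Fix a realization of the Poisson process for which the event has probability greater than $\delta$. Only finitely many coordinates can ever have lag at most $1/\beta$, so $\Z$ can again be taken finite.

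\medskip\noindent\textbf{The multiscale term.}
We may assume $\beta\ln(2K)\le1/4$. Indeed, $\Delta$ is nondecreasing in $\beta$, and at $\beta=1/(4\ln(2K))$ we already have $\beta\Psi\ge1/8$. If $K<16$, then $\Psi\le16$ and the confidence term suffices. Otherwise set
\[
m=\min\Big\{\Big\lfloor\log_2\frac1{\beta\ln(2K)}\Big\rfloor,\ \Big\lfloor\frac K8\Big\rfloor\Big\},
\qquad a=\frac1{16}\ln\frac K{4m}.
\]
Then $m\ge2$ and $0<a\le\ln(2K)$. Also $\beta a2^m\le1$ and $2me^{16a}=K/2\le K-1$. Proposition \ref{prop:lower} gives $\Delta\ge\beta am/8$.

Write $\varphi(x)=x\ln(1+K/x)$. Since $K/m\ge8$ and $\ln(x/4)\ge\frac14\ln(1+x)$ for $x\ge8$, we have $am\ge\varphi(m)/64$. Moreover $m\ge\min\{D,K\}/16$. The function $\varphi$ is increasing and concave, tends to zero at zero, and satisfies $\varphi\le K$ and $\varphi(K)=K\ln2$. Hence
\[
\varphi(m)\ge\frac{\varphi(\min\{D,K\})}{16}\ge\frac{\ln2}{16}\,\Psi .
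\]
Thus $\Delta\ge c\beta\Psi$, which completes the proof. \qed

\end{document}
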